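\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sort}{sort}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hu}{h_{X,\cX}}
\newcommand{\hs}{h_{\sort X,\cX^{\sort}}}
\newcommand{\Ct}{\widetilde{C}_{\cK,\nu,d}}

\title{The error bounds for the sorting trick can be proved on a single line segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting the arguments of a reproducing kernel is a cheap way to make it permutation invariant, but the resulting kernel is usually not differentiable. Chaimanowong and Zhu proved that interpolation with the sorted kernel still obeys point-wise and $L^2(\PP)$ error bounds of the usual order. Their proof uses local polynomial reproduction, interior cone conditions, and a partition of the domain into interior and boundary cells. We give a short proof that uses none of these. It restricts the error to one segment, which starts where the error is largest and passes through a data point, and applies the formulas of Lagrange and Taylor there. We obtain both theorems with smaller constants, under weaker hypotheses, and without the loss near the boundary of the fundamental domain. The decay of the eigenvalues follows from the same estimate.
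\end{abstract}

\section{Introduction}

A function $f$ on $\cX=[0,1]^d$ is \emph{permutation invariant} if reordering the coordinates of its argument never changes its value. Equivalently, $f=f\circ\sort$, where $\sort$ arranges the coordinates in non-increasing order. Such a function is determined by its restriction to the \emph{fundamental domain}
\[
\cX^{\sort}:=\{x\in\cX \mid x^1\geq\cdots\geq x^d\}.
\]
The \emph{sorting trick} builds this symmetry into kernel interpolation by replacing a kernel $\cK$ with $\cK^{\sort}:=\cK(\sort\cdot,\sort\cdot)$. It is an instance of \emph{canonicalization}, in which each input is replaced by a fixed representative of its orbit.

\bigskip

The main result of Chaimanowong and Zhu \cite[Theorems 3.7 and 3.8]{CZ} concerns a positive definite $C^\nu$ kernel and an invariant function $f$ in its reproducing kernel Hilbert space (RKHS) $\cH$. Let $h$ be the fill distance of the sorted data in $\cX^{\sort}$. For $h$ below an explicit threshold, they bound the error of the sorted interpolant by
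\begin{equation}\label{eq:intro}
|f(x)-\hat f_n^{\sort}(x)|^2\leq \|f\|_{\cH}^2\cdot\Ct\, h^\nu
\end{equation}
when $x$ is away from the diagonals $\{x^a=x^b\}$. The constant is recalled in (\ref{eq:constants}). Near the diagonals their bound is $(2d^2)^\nu$ times larger. For the squared $L^2(\PP)$ error they obtain the right side of (\ref{eq:intro}) times any $\alpha>1$, as $h\to0$. They also give the corresponding bounds without sorting.

\bigskip

In this work, we prove (\ref{eq:intro}) at \emph{every} point of $\cX$, with a smaller constant, so that the $L^2(\PP)$ bound is immediate. The standard route to such an estimate is to find weights on the scattered data points that reproduce all $d$-variate polynomials of a given degree. Showing that stable weights exist is the hard step, and it is where the cone conditions, Markov's polynomial inequality and the Hahn--Banach theorem are used. We avoid this step by estimating the error only at a point where its absolute value attains its maximum $M$. There we may use an extrapolation formula in which \emph{just one node is a data point}. The error at the other nodes is unknown, but it is at most $M$ in absolute value. If their absolute weights sum to less than one, their contribution is absorbed into the left side. We are thus free to put all the nodes on a line, at positions where the weights are explicit.

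\bigskip

The only geometric input is that $\cX^{\sort}$ is convex and contains a cube of side $1/d$. The proof of the main result consists of Theorem \ref{thm:zeros}, Lemma \ref{lem:weights}, and a substitution in Theorem \ref{thm:pointwise}. It relies on no result from the literature cited below. Section \ref{sec:eig} applies the same estimate to eigenvalues.

\bigskip

\textbf{Related Works.} The setting and the reduction to $\cX^{\sort}$ are those of \cite{CZ}. Obstructions to continuous canonicalization are studied in \cite{DLS}, and generalization bounds based on covering numbers are given in \cite{SFHD}. The proof in \cite{CZ} adapts \cite[Theorems 3.8, 3.14 and 11.13]{Wendland}, which combine the power function method \cite{WS} with norming sets \cite{JSW}. Recent variants for boxes \cite[Appendix B.3]{OKTSN} and for more general settings \cite{HRW} also go through norming sets and local polynomial reproduction. Our argument borrows three ideas. First, treating the error simply as a function with many zeros is the viewpoint of \cite{MP,NWW}, and absorption is a familiar device in such estimates. Second, joining a maximum point to a nearby data point is the opening step of the norming set proof in \cite[Theorem 3.8]{Wendland}. There it is applied to a polynomial, whereas we apply it to the error itself. Third, placing nodes at squares together with one extra point, and the factorial estimate for the resulting weights, come from \v{S}palek's dual polynomial for the OR function \cite[Lemmas 4 and 5]{Spalek}, which builds on ideas of Buhrman and Szegedy. Lemma \ref{lem:weights} is a variant of that computation; see \cite{BT} for its connection with Markov-type inequalities. Our contribution is to combine these ideas so that multivariate polynomial reproduction is no longer needed.

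\bigskip

\textbf{Notation.} Throughout, $d$ and $\nu$ are positive integers and $\cX=[0,1]^d$. The coordinates of a point are written $x=(x^1,\cdots,x^d)$, and $\|x\|_\infty\leq\|x\|_2$ are its maximum and Euclidean norms. For a set $X=\{x_i\}_{i=1}^n$ of distinct points, put $\sort X:=\{\sort x_i\}_{i=1}^n$, let $\cK(X,X)$ be the Gram matrix, and let $\cK(\cdot,X)$ be the row vector of the functions $\cK(\cdot,x_i)$. For multi-indices $\alpha,\beta\in\mathbb{Z}_{\geq0}^d$, the derivatives $\partial_1^\alpha$ and $\partial_2^\beta$ act on the first and second arguments of $\cK$. The constants of \cite{CZ} are
\begin{equation}\label{eq:constants}
C_{\cK,\nu}:=\max_{\cX\times\cX}\ \max_{|\alpha|+|\beta|=\nu}\frac{|\partial_1^\alpha\partial_2^\beta\cK|}{\alpha!\,\beta!},
\qquad
\Ct:=8\binom{\nu+2d}{2d}C_{\cK,\nu}\,(16\nu^2d)^\nu .
\end{equation}

\section{Sorted kernel interpolation}

\begin{definition}
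A symmetric kernel $\cK:\cX\times\cX\to\mathbb{R}$ is \emph{positive definite} (respectively, \emph{semidefinite}) if all its Gram matrices at distinct points have that property.
\end{definition}

Let $\cK$ be continuous and positive semidefinite, with RKHS $\cH$. Every $f\in\cH$ satisfies $f(x)=\langle f,\cK(\cdot,x)\rangle_{\cH}$ and is therefore continuous. We write $\cH^{perm}$ for the subspace of permutation invariant functions in $\cH$.

For a finite set $Z\subset\cX$, let $\Pi_Z$ be the orthogonal projection onto the span of $\{\cK(\cdot,z)\}_{z\in Z}$. The residual $f-\Pi_Zf$ is orthogonal to this span, so
\begin{equation}\label{eq:residual}
(f-\Pi_Zf)|_Z=0,\qquad \|f-\Pi_Zf\|_{\cH}\leq\|f\|_{\cH}.
\end{equation}
If $\cK$ is positive definite, the first relation determines the coefficients of $\Pi_Zf$. Hence the minimal norm interpolant of the data $y_i=f(x_i)$ is
\[
\hat f_n:=\cK(\cdot,X)\cK(X,X)^{-1}y=\Pi_Xf .
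\]

\paragraph{The sorted interpolant.} Suppose that $\cK$ is positive definite and that the points $\sort x_i$ are distinct. Then $\cK^{\sort}(X,X)=\cK(\sort X,\sort X)$ is invertible, and the sorted interpolant is
\[
\hat f_n^{\sort}:=\cK^{\sort}(\cdot,X)\cK^{\sort}(X,X)^{-1}y .
\]
For $f\in\cH^{perm}$ we have $y_i=f(\sort x_i)$, so $\hat f_n^{\sort}=(\Pi_{\sort X}f)\circ\sort$. Since $f=f\circ\sort$, this gives
\begin{equation}\label{eq:reduction}
f-\hat f_n^{\sort}=(f-\Pi_{\sort X}f)\circ\sort .
\end{equation}
It therefore suffices to bound a residual of the smooth kernel $\cK$ on the convex set $\cX^{\sort}$.

\section{An elementary theory for sorted interpolation}

We first bound a function in $\cH$ that has many zeros in a convex set. We then take this set to be $\cX$ or $\cX^{\sort}$.

\subsection{Approximation error}

The main results use the following two assumptions, as in \cite{CZ}.

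\begin{assumption}\label{as:kernel}
The kernel $\cK$ of $\cH$ is positive definite and belongs to $C^\nu(\cX\times\cX)$.
\end{assumption}

\begin{assumption}\label{as:orbits}
No two points of the design $X=\{x_i\}_{i=1}^n\subset\cX$ differ by a permutation of coordinates.
\end{assumption}

\begin{definition}[Fill distance]
For a non-empty finite subset $Z$ of a compact set $\Omega\subset\mathbb{R}^d$, put $h_{Z,\Omega}:=\max_{x\in\Omega}\min_{z\in Z}\|x-z\|_2$.
\end{definition}

All our bounds come from the next estimate.

\begin{theorem}[Functions with many zeros]\label{thm:zeros}
Let $\cK\in C^\nu(\cX\times\cX)$ be positive semidefinite. Let $\Omega\subset\cX$ be a compact convex set containing a cube $c+[-r,r]^d$. Let $Z\subset\Omega$ be a finite set such that every point of $\Omega$ is within $\|\cdot\|_\infty$-distance $\delta$ of $Z$, where $0<\nu^2\delta\leq r$. Then every $e\in\cH$ that vanishes on $Z$ satisfies
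\[
\max_{\Omega}|e|^2\leq \|e\|_{\cH}^2\cdot A\left(\frac{\nu^2\delta}{r}\right)^{\nu},
\qquad\text{where}\quad A:=16\nu^2\binom{\nu+2d}{2d}C_{\cK,\nu}.
\]
\end{theorem}

The proof uses a univariate extrapolation formula in which the nodes other than the first have total absolute weight less than one.

\begin{lemma}[Extrapolation from squares]\label{lem:weights}
Let $m\geq0$ be an integer, $s_0:=1$, and $s_j:=(2j)^2$ for $1\leq j\leq m$. There are real numbers $w_0,\cdots,w_m$ such that
\begin{itemize}
\item $p(0)=\sum_{j=0}^m w_j\,p(s_j)$ for every polynomial $p$ of degree at most $m$,
\item $\sum_{j=1}^m|w_j|\leq 1-\frac{1}{2m+1}$ and $|w_0|\leq2$.
\end{itemize}
\end{lemma}

For $m=1$, the formula is $p(0)=\frac43p(1)-\frac13p(4)$. In general the $w_j$ are the Lagrange weights, and the bound is a telescoping sum. The short computation is in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
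Choose $x\in\Omega$ with $|e(x)|=M:=\max_\Omega|e|$, and put $t:=\delta/r\leq\nu^{-2}$.

\medskip
\emph{The segment.} The point $x+t(c-x)$ lies in $\Omega$, so some $z\in Z$ is within $\|\cdot\|_\infty$-distance $tr$ of it. In other words, $z=x+t(v-x)$ for some $v\in c+[-r,r]^d\subset\Omega$. Define $\gamma(s):=x+st(v-x)$, so that $\gamma(0)=x$ and $\gamma(1)=z$. Since $\Omega$ is convex, $\nu^2t\leq1$ and $\|v-x\|_\infty\leq1$, we have
\begin{equation}\label{eq:segment}
\gamma(s)\in\Omega\quad\text{and}\quad\|\gamma(s)-x\|_\infty\leq\nu^2t\qquad\text{for }0\leq s\leq\nu^2 .
\end{equation}

\medskip
\emph{Absorption.} Apply Lemma \ref{lem:weights} with $m:=\lfloor(\nu-1)/2\rfloor$. Then $2m+1\leq\nu\leq2m+2$, and all the $s_j$ lie in $[0,\nu^2]$. The functional
\[
Lg:=g(0)-\sum_{j=0}^m w_j\,g(s_j)
\]
annihilates polynomials of degree at most $m$, and the absolute values of its coefficients sum to at most $4$. We have $e(\gamma(s_0))=e(z)=0$, while $|e(\gamma(s_j))|\leq M$ for $j\geq1$ by (\ref{eq:segment}). Therefore
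\begin{equation}\label{eq:lower}
|L(e\circ\gamma)|\geq M-M\sum_{j=1}^m|w_j|\geq\frac{M}{2m+1}\geq\frac{M}{\nu}.
\end{equation}

\medskip
\emph{Taylor expansion.} Let $u:=\cK(\cdot,x)-\sum_{j=0}^m w_j\cK(\cdot,\gamma(s_j))\in\cH$. By the reproducing property,
\[
L(e\circ\gamma)=\langle e,u\rangle_{\cH},\qquad \|u\|_{\cH}^2=L_sL_{s'}\,\cK(\gamma(s),\gamma(s')),
\]
where a subscript indicates the variable on which $L$ acts. Expanding $\cK$ about $(x,x)$ gives
\[
\cK(\gamma(s),\gamma(s'))=p(s,s')+R(s,s'),\qquad 0\leq s,s'\leq\nu^2,
\]
where $p$ is a polynomial of total degree at most $\nu-1\leq2m+1$, and
\[
R(s,s')=\sum_{|\alpha|+|\beta|=\nu}\frac{\partial_1^\alpha\partial_2^\beta\cK(\xi)}{\alpha!\,\beta!}\,(\gamma(s)-x)^\alpha(\gamma(s')-x)^\beta
\]
for some $\xi\in\Omega\times\Omega$ depending on $(s,s')$. Each monomial of $p$ has degree at most $m$ in at least one of its two variables, so $L_sL_{s'}p=0$. The sum for $R$ has at most $\binom{\nu+2d}{2d}$ terms, and by (\ref{eq:segment}) each is at most $C_{\cK,\nu}(\nu^2t)^\nu$ in absolute value. Hence
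\[
\|u\|_{\cH}^2=L_sL_{s'}R\leq 4^2\binom{\nu+2d}{2d}C_{\cK,\nu}(\nu^2t)^\nu .
\]
By (\ref{eq:lower}) and the Cauchy--Schwarz inequality, $M^2\leq\nu^2\|e\|_{\cH}^2\|u\|_{\cH}^2\leq\|e\|_{\cH}^2\,A\,(\nu^2t)^\nu$.
\end{proof}

\paragraph{The main results.} The cube $\cX$ allows $r=1/2$ in Theorem \ref{thm:zeros}, and the simplex $\cX^{\sort}$ allows $r=1/(2d)$. To express the resulting bounds through the constant in (\ref{eq:constants}), observe that
\begin{equation}\label{eq:kappa}
A\,(2\nu^2d)^\nu=\kappa_\nu\Ct,\qquad\text{where}\quad\kappa_\nu:=\frac{2\nu^2}{8^\nu}\leq\frac14 .
\end{equation}
The last inequality follows from $\nu\leq2^{\nu-1}$.

\begin{theorem}[Point-wise error]\label{thm:pointwise}
Let Assumption \ref{as:kernel} hold. (i) If $2\nu^2\hu\leq1$, then for all $f\in\cH$ and $x\in\cX$,
\begin{equation}\label{eq:unsorted}
|f(x)-\hat f_n(x)|^2\leq \kappa_\nu d^{-\nu}\cdot\|f\|_{\cH}^2\cdot\Ct\,(\hu)^\nu .
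\end{equation}
(ii) If Assumption \ref{as:orbits} holds and $2\nu^2d\,\hs\leq1$, then for all $f\in\cH^{perm}$ and $x\in\cX$,
\begin{equation}\label{eq:sorted}
|f(x)-\hat f_n^{\sort}(x)|^2\leq\kappa_\nu\cdot\|f\|_{\cH}^2\cdot\Ct\,(\hs)^\nu .
\end{equation}
\end{theorem}

\begin{proof}
In both parts we apply Theorem \ref{thm:zeros} to $e=f-\Pi_Zf$, which vanishes on $Z$ and has norm at most $\|f\|_{\cH}$ by (\ref{eq:residual}). Since $\|\cdot\|_\infty\leq\|\cdot\|_2$, we may take $\delta=h_{Z,\Omega}$.

For (i), take $\Omega=\cX$, $Z=X$ and $r=1/2$. This gives $|e|^2\leq\|f\|_{\cH}^2A\,(2\nu^2\hu)^\nu$ on $\cX$, which is (\ref{eq:unsorted}) by (\ref{eq:kappa}).

For (ii), take $\Omega=\cX^{\sort}$ and $Z=\sort X$. The set $\cX^{\sort}$ is compact and convex, and it contains the cube
\[
\left[\tfrac{d-1}{d},1\right]\times\cdots\times\left[\tfrac1d,\tfrac2d\right]\times\left[0,\tfrac1d\right].
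\]
So we may take $r=1/(2d)$, which gives $|e|^2\leq\|f\|_{\cH}^2A\,(2\nu^2d\,\hs)^\nu$ on $\cX^{\sort}$. Now (\ref{eq:sorted}) follows from (\ref{eq:reduction}) and (\ref{eq:kappa}).
\end{proof}

\begin{theorem}[Error in $L^2(\cX,\PP)$]\label{thm:L2}
Let $\PP$ be any Borel probability measure on $\cX$. Under the hypotheses of Theorem \ref{thm:pointwise}(i) and (ii), respectively,
\begin{align*}
\|f-\hat f_n\|^2_{L^2(\cX,\PP)}&\leq\kappa_\nu d^{-\nu}\cdot\|f\|_{\cH}^2\cdot\Ct\,(\hu)^\nu && \text{for } f\in\cH,\\
\|f-\hat f_n^{\sort}\|^2_{L^2(\cX,\PP)}&\leq\kappa_\nu\cdot\|f\|_{\cH}^2\cdot\Ct\,(\hs)^\nu && \text{for } f\in\cH^{perm}.
\end{align*}
\end{theorem}

\begin{proof}
Integrate (\ref{eq:unsorted}) and (\ref{eq:sorted}) with respect to $\PP$.
\end{proof}

\textbf{Extension to other group actions.} Let a group act on $\cX$, and let $\pi:\cX\to\cX$ send each point to a chosen representative of its orbit. Suppose that $\pi(\cX)$ lies in a compact convex set $\Omega\subset\cX$ containing a cube $c+[-r,r]^d$. Under Assumption \ref{as:kernel}, for an invariant $f\in\cH$ and data in distinct orbits, (\ref{eq:reduction}) holds with $\pi$ in place of $\sort$. The squared error of interpolation with $\cK(\pi\cdot,\pi\cdot)$ is thus at most $\|f\|_{\cH}^2A\,(\nu^2h_{\pi X,\Omega}/r)^\nu$ everywhere, provided that $\nu^2h_{\pi X,\Omega}\leq r$. Convexity of $\Omega$ is used here, but continuity of $\pi$ is not.

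\subsection{Comparison with the original statements}

We check that Theorems \ref{thm:pointwise} and \ref{thm:L2} contain \cite[Theorems 3.7 and 3.8]{CZ}, including their constants and thresholds.

The point-wise theorem of \cite{CZ} has hypotheses of the form $\lfloor a^{-1}\rfloor>1$, that is, $2a\leq1$. For its parts (i) and (ii), they read
\[
16\nu^2(\sqrt d+1)\,\hu\leq1
\qquad\text{and}\qquad
16\nu^2(d+1)(d^{3/2}+1)\,\hs\leq1 .
\]
Each implies the corresponding hypothesis of Theorem \ref{thm:pointwise}. Its conclusion in part (i) is (\ref{eq:unsorted}) with $\kappa_\nu d^{-\nu}$ replaced by $1$. Its conclusion in part (ii) is (\ref{eq:sorted}) with $\kappa_\nu$ replaced by $1$ on the cells away from the diagonals, and by $(2d^2)^\nu$ on the remaining cells. Since $\kappa_\nu\leq1/4$, all of these follow, for any choice of cells.

Part (i) of the $L^2$ theorem of \cite{CZ} follows from Theorem \ref{thm:L2} in the same way. Its part (ii) has an arbitrary $\alpha>1$ in place of $\kappa_\nu$, and assumes that
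\[
8\bar\rho\cdot2^\nu\nu^2d^{2\nu+5/2}\,\hs\to0,
\]
where $\bar\rho$ is an upper bound for the density of $\PP$. Since $\cX$ has volume one, $\bar\rho\geq1$. The displayed quantity is therefore at least $2\nu^2d\,\hs$, and Theorem \ref{thm:L2} applies as soon as it is at most $1$.

\begin{remark}
In \cite{CZ}, the sorted and unsorted bounds are compared with a common constant, so that only the fill distances differ. Dropping the factor $d^{-\nu}$ from (\ref{eq:unsorted}) recovers that comparison. This factor records that $\cX$ contains a larger cube than $\cX^{\sort}$ does. We do not claim that either constant is optimal.
\end{remark}

\section{Decay of eigenvalues}\label{sec:eig}

Let $\lambda_1\geq\lambda_2\geq\cdots\geq0$ and $\lambda_1^{\sort}\geq\lambda_2^{\sort}\geq\cdots\geq0$ be the eigenvalues of the integral operators on $L^2(\cX,\PP)$ with kernels $\cK$ and $\cK^{\sort}$. They are listed with multiplicity and padded with zeros if necessary.

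\begin{theorem}\label{thm:eig}
Let $\cK\in C^\nu(\cX\times\cX)$ be positive semidefinite, and let $\PP$ be any Borel probability measure on $\cX$. For every $j\geq2(\nu^2d)^d$,
\[
\max\{\lambda_j,\lambda_j^{\sort}\}\leq\kappa_\nu\Ct\left(\frac2j\right)^{1+\nu/d}.
\]
\end{theorem}

The appendix derives this by applying Theorem \ref{thm:zeros} to a grid.

\bigskip

The exponent $1+\nu/d$ is classical for smooth positive definite kernels \cite{Kuhn}, and the link between interpolation residuals and eigenvalues is also known \cite{SS}. We include the theorem because it replaces the use of Neumann eigenfunctions and Weyl's law in \cite[Theorem 4.1]{CZ}. Both bounds there have the form $b\,C_{\cK,\nu}(\underline\rho\, j)^{-\nu/d}$, where $b>0$ depends only on $\nu$ and $d$, and $\underline\rho\leq1$ is a positive lower bound for the density. Because of the extra factor $1/j$, Theorem \ref{thm:eig} implies both bounds for all $j$ beyond a threshold depending only on $\nu$ and $d$. Those bounds are derived asymptotically in \cite{CZ}, and some restriction on $j$ is necessary: the kernel $\cK\equiv1$ has $C_{\cK,\nu}=0$ and $\lambda_1=\lambda_1^{\sort}=1$.

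\begin{thebibliography}{99}

\bibitem{BT} M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. arXiv:1302.6191, 2013.

\bibitem{CZ} W. Chaimanowong and Y. Zhu. Approximating invariant functions with the sorting trick is theoretically justified. arXiv:2403.01671.

\bibitem{DLS} N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{International Conference on Machine Learning}, 2024.

\bibitem{HRW} T. Hangelbroek, C. Rieger, and G. B. Wright. Generalized local polynomial reproductions. arXiv:2410.12973, 2024.

\bibitem{JSW} K. Jetter, J. St\"ockler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68 (1999), 733--747.

\bibitem{Kuhn} T. K\"uhn. Eigenvalues of integral operators with smooth positive definite kernels. \emph{Arch. Math.} 49 (1987), 525--534.

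\bibitem{MP} W. R. Madych and E. H. Potter. An estimate for multivariate interpolation. \emph{J. Approx. Theory} 43 (1985), 132--139.

\bibitem{NWW} F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74 (2005), 743--763.

\bibitem{OKTSN} C. J. Oates, T. Karvonen, A. L. Teckentrup, M. Strocchi, and S. A. Niederer. Probabilistic Richardson extrapolation. arXiv:2401.07562, 2024.

\bibitem{SS} G. Santin and R. Schaback. Approximation of eigenfunctions in kernel-based spaces. \emph{Adv. Comput. Math.} 42 (2016), 973--993.

\bibitem{Spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{SFHD} Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

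\bibitem{WS} Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA J. Numer. Anal.} 13 (1993), 13--27.

\end{thebibliography}

\appendix

\section{Additional proofs}

\subsection*{Proof of Lemma \ref{lem:weights}}

\begin{proof}
Lagrange interpolation at the distinct nodes $s_0,\cdots,s_m$ gives the first property, with
\[
w_j:=\prod_{0\leq k\leq m,\ k\neq j}\frac{s_k}{s_k-s_j}.
\]
Fix $1\leq j\leq m$. The factor with $k=0$ has absolute value $1/(4j^2-1)$, and every other factor equals $k^2/((k-j)(k+j))$. With $k$ ranging over $\{1,\cdots,m\}\setminus\{j\}$, we have
\[
\prod_k k^2=\frac{(m!)^2}{j^2},\qquad
\prod_k|k-j|=(j-1)!\,(m-j)!,\qquad
\prod_k(k+j)=\frac{(m+j)!}{2j\cdot j!}.
\]
Consequently,
\[
|w_j|=\frac{2}{4j^2-1}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\leq\frac{2}{4j^2-1}=\frac1{2j-1}-\frac1{2j+1},
\]
because the ratio of factorials equals $\binom{2m}{m+j}/\binom{2m}{m}\leq1$. Summing over $j$ gives $\sum_{j=1}^m|w_j|\leq1-\frac1{2m+1}$. Finally, the choice $p=1$ shows that $w_0=1-\sum_{j=1}^mw_j$, so $|w_0|\leq2$.
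\end{proof}

\subsection*{Proof of Theorem \ref{thm:eig}}

\begin{proof}
Let $\pi$ be either the identity or $\sort$, and let $\Omega:=\pi(\cX)$. In both cases $\Omega$ contains a cube with $r=1/(2d)$. Put $q:=\lfloor(j/2)^{1/d}\rfloor$, so that $q\geq\nu^2d$ and $q\geq\frac12(j/2)^{1/d}$. Define
\[
Z:=\Omega\cap\left\{\tfrac1{2q},\tfrac3{2q},\cdots,\tfrac{2q-1}{2q}\right\}^d,\qquad n:=\#Z\leq q^d\leq j/2 .
\]
Round each coordinate of a point to the nearest grid value, rounding down in a tie. This preserves weak inequalities between coordinates, so it maps $\Omega$ into $Z$. Hence Theorem \ref{thm:zeros} applies with $\delta=1/(2q)$.

For $x\in\cX$, let $k_x:=\cK(\cdot,\pi x)$ and $e_x:=k_x-\Pi_Zk_x$. The function $e_x$ vanishes on $Z$, and $e_x(\pi x)=\langle e_x,k_x\rangle_{\cH}=\|e_x\|_{\cH}^2$. Theorem \ref{thm:zeros} therefore gives
\[
\|e_x\|_{\cH}^2\leq\eta:=A\,(\nu^2d/q)^\nu\leq\kappa_\nu\Ct\,(2/j)^{\nu/d},
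\]
where the last step uses (\ref{eq:kappa}). Now split the kernel as
\[
\cK(\pi x,\pi x')=\langle\Pi_Zk_x,\Pi_Zk_{x'}\rangle_{\cH}+\langle e_x,e_{x'}\rangle_{\cH}.
\]
The first term defines an integral operator of rank at most $n$. The second defines the positive operator $JJ^*$, where $J:\cH\to L^2(\cX,\PP)$ is given by $(Jg)(x):=\langle g,e_x\rangle_{\cH}$. The space $\cH$ is separable because $\cK$ is continuous on a compact set. By Parseval's identity, $JJ^*$ has trace $\int_{\cX}\|e_x\|_{\cH}^2\,\PP(dx)\leq\eta$, so its $i$th eigenvalue is at most $\eta/i$. By the min--max principle, the $j$th eigenvalue of the sum of the two operators is at most the $(j-n)$th eigenvalue of $JJ^*$. It is thus at most $\eta/(j-n)\leq2\eta/j$, which is the stated bound.
\end{proof}

\end{document}
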